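\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ht}{\widetilde{\mathcal{H}}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\sd}{\dot{\sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
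\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Proj}{Proj}

\title{A Simple Analysis of One-Pass Reward Modeling\\ for Online RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online reinforcement learning from human feedback (RLHF) revises a reward model as preference labels arrive. Li, Qian, Zhao and Zhou showed that, for linear Bradley--Terry rewards, one mirror descent step per label is enough. Their guarantees rest on a confidence ellipsoid whose radius does not depend on the non-linearity coefficient. Their proof of this bound, like later and shorter ones, compares the estimator with a Gaussian mixture of predictors. We replace the mixture by a sum of two numbers. Specifically, we perform the update once for each possible label and add the probabilities that the two resulting models give to their own labels. Because projections are non-expansive, this sum is bounded by a power of the growth of the Hessian determinant, and the confidence bound follows from one supermartingale. The proof is self-contained, covers the original algorithm and parameters, and gives a smaller radius than the original proof. It also removes the requirement that the regularization grow with the dimension. We deduce the original guarantees for passive data collection, active data collection and deployment-time adaptation.
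\end{abstract}

\section{Introduction}\label{sec:intro}

RLHF aligns a language model using a reward function fitted to comparisons between responses. When the comparisons arrive online, refitting by maximum likelihood costs more in every round. \citet{li2025} avoid this cost with a \emph{one-pass} estimator, which takes a single step of online mirror descent (OMD) on each comparison and then discards it. Their central result (their Lemma~1) is that, with probability at least $1-\delta$, the iterates satisfy
\[
  \norm{\theta_t-\theta^*}_{\cH_t}\le \cO\big(\sqrt d\,\log(t/\delta)\big)\qquad\text{for all }t,
\]
where $\theta^*\in\R^d$ is the true parameter and $\cH_t$ is the accumulated Hessian. Their three theorems on online RLHF are consequences of this bound.

The difficulty in proving it is a look-ahead. The usual OMD calculation bounds the estimation error by the loss gaps $\ell_t(\theta^*)-\ell_t(\theta_{t+1})$. Since $\theta_{t+1}$ has already seen the label that defines $\ell_t$, martingale concentration does not apply directly. The established remedy inserts a predictor that averages the model over a Gaussian distribution centered at $\theta_t$ \citep{zhang2023,lee2024}. One must then show that this $d$-dimensional integral predicts almost as well as $\theta_{t+1}$. That comparison remains the main technical step in the simplest proof we know, the mix-loss analysis of \citet{zhang2025}. We therefore ask:
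\begin{center}
\emph{Can the look-ahead be handled using only the update rule itself?}
\end{center}

We show that it can. Before the label is revealed, $\theta_{t+1}$ has only two possible values. Averaging the likelihood ratio over these two cases cancels $\theta^*$ and leaves $1+\sigma(u^1)-\sigma(u^0)$, where $\sigma$ is the sigmoid and $u^0,u^1$ are the two possible logits after the update. The two updates are projections of nearby points in the same norm, so a few lines bound this quantity. Normalizing over hypothetical labels is a known idea in prediction \citep{roos2008,mourtada2022}. Our observation is that applying it to the OMD step makes the Gaussian comparison unnecessary. Table~\ref{tab:compare} places the result beside earlier analyses.

\begin{table}[t]
\centering\small
\caption{Analyses of the one-pass OMD estimator, specialized to binary logistic feedback. The column $\lambda$ gives the order of the regularization that each analysis requires. Bounds on the features and the parameter are treated as constants.}
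\label{tab:compare}
\medskip
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllcl}
\toprule
\textbf{Reference} & \textbf{Look-ahead step} & \textbf{Concentration} & $\lambda$ & \textbf{Order of radius}\\
\midrule
\citet{li2025} & Gaussian mixture & Bernstein-type & $d$ & $\sqrt d\,\log(t/\delta)$\\
\citet{lee2025} & Gaussian mixture & Ville & $d$ & $\sqrt{d\log(t/\delta)}$\\
\citet{zhang2025} & Gaussian mixture & Ville & $d$ & $\sqrt{d\log t+\log(1/\delta)}$\\
This paper (Lemma~\ref{lem:main}) & sum over two labels & Ville & $1$ & $\sqrt{d\log t+\log(1/\delta)}$\\
\bottomrule
\end{tabular}
\end{table}

The paper contributes the following.
\begin{itemize}
\item We give a short and complete proof of the confidence bound of \citet{li2025}. It consists of two deterministic inequalities about a single round, followed by Ville's inequality.
\item We show that the bound holds with regularization independent of $d$, in which case the dimension enters the radius only through a log-determinant.
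\item We derive all three RLHF theorems of \citet{li2025} with explicit constants, without changing their algorithms or assumptions.
\end{itemize}

\noindent\textbf{Organization.} Earlier work is discussed in Section~\ref{sec:related} and the model is fixed in Section~\ref{sec:setup}. Section~\ref{sec:analysis} explains the argument and states the confidence bound. Section~\ref{sec:apps} states its applications, and Section~\ref{sec:conclusion} closes with limitations. Full proofs are in the appendix. Lemma~\ref{lem:main} and Theorems~\ref{thm:passive}--\ref{thm:deploy} carry the same numbers as their counterparts in \citet{li2025}.

\section{Related Work}\label{sec:related}

Three lines of work bear on this paper.

\paragraph{Online RLHF.} Linear preference models were analyzed through maximum likelihood by \citet{zhu2023} for passively collected data, by \citet{das2025} for active queries, and by \citet{saha2023} for regret minimization. \citet{li2025} gave one-pass algorithms for all three problems. The algorithms in Section~\ref{sec:apps} are theirs, and our deductions from the confidence bound follow theirs.

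\paragraph{One-pass confidence sets.} \citet{faury2022} used Hessians evaluated at the next iterate to build confidence sets for logistic bandits. The update studied here and its analysis by a Gaussian mixture are due to \citet{zhang2023}. \citet{lee2024} refined that analysis, and \citet{li2025} import two of their lemmas. \citet{lee2025} replaced the Bernstein-type step by Ville's inequality. \citet{zhang2025} combined Ville's inequality with the mix loss to cover self-concordant generalized linear models, and they already obtain a radius of the same order as ours. Recent extensions to corrupted and nonstationary feedback retain the Gaussian comparison \citep{kim2026,lee2026}. Our Lemma~\ref{lem:step} is the standard deterministic step of this literature, proved here in scalar form. The curvature bound inside it is a variant of those of \citet{jezequel2020} and \citet{abeille2021}.

\paragraph{Normalized likelihoods.} Refitting a model with each possible outcome and normalizing is known as last-step minimax prediction or sequential normalized maximum likelihood \citep{takimoto2000,roos2008}. The closest antecedent of our Lemma~\ref{lem:sum} is the analysis of the Sample Minmax Predictor by \citet{mourtada2022}. They use stability and self-concordance to bound the same difference of two sigmoids for ridge-regularized logistic regression, and obtain an expected excess risk bound for i.i.d.\ data. \citet{jezequel2020} also use both hypothetical labels, to design an online predictor, and \citet{chardon2026} study the batch logistic likelihood ratio through its normalizing sum. Turning a sequential predictor into a confidence set by Ville's inequality is classical; see \citet{emmenegger2023}, \citet{kirschner2025} and \citet{clerico2025} for recent treatments. We are not aware of an earlier use of this normalization to bound the estimation error of the OMD iterate.

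\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{li2025}. In round $t$, a context $x_t\in\cX$ and two actions $a_t,a_t'\in\cA$ are chosen, possibly depending on the past. A label $y_t\in\{0,1\}$ then reports whether $a_t$ was preferred. Let $\cF_t$ be the $\sigma$-field of everything that precedes $y_t$, including $(x_t,a_t,a_t')$.

\begin{definition}[Bradley--Terry model]
The labels follow the Bradley--Terry model with reward $r$ if $\Pr[y_t=1\mid\cF_t]=\sigma\big(r(x_t,a_t)-r(x_t,a_t')\big)$, where $\sigma(u)=1/(1+e^{-u})$.
\end{definition}

\begin{assumption}\label{asm}
The labels follow this model with $r(x,a)=\phi(x,a)^\top\theta^*$. The map $\phi$ is known and satisfies $\norm{\phi(x,a)}_2\le L$. The unknown $\theta^*$ lies in $\Theta=\{\theta\in\R^d:\norm{\theta}_2\le B\}$.
\end{assumption}

Put $z_t=\phi(x_t,a_t)-\phi(x_t,a_t')$, so that $\norm{z_t}_2\le 2L$. The likelihood and loss of round $t$ are
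\[
 p_t(1\mid\theta)=\sigma(z_t^\top\theta),\qquad
 p_t(0\mid\theta)=1-\sigma(z_t^\top\theta),\qquad
 \ell_t(\theta)=-\log p_t(y_t\mid\theta).
\]
We write $\norm{v}_A^2=v^\top Av$. The derivative $\sd=\sigma(1-\sigma)$ is even and decreases on $[0,\infty)$. Since $\ddot\sigma=(1-2\sigma)\sd$, we also have
\begin{equation}\label{eq:sigmoid}
 |\ddot\sigma|\le\sd\le\tfrac14,
 \qquad\text{and hence}\qquad
 \sd(u)\le e^{|u-v|}\,\sd(v)\quad\text{for all }u,v\in\R.
\end{equation}

\begin{definition}
The \emph{non-linearity coefficient} $\kappa$ is the supremum of $1/\sd\big((\phi(x,a)-\phi(x,a'))^\top\theta\big)$ over $x\in\cX$, $a,a'\in\cA$ and $\theta\in\Theta$.
\end{definition}

This coefficient can be exponential in $BL$, which is why the confidence radius should not involve it. The notation $\cO$ hides polynomial factors in $B$ and $L$, and $\Ot$ also hides logarithms.

\section{Our Analysis}\label{sec:analysis}

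We recall the estimator, describe how the look-ahead is removed, and state the resulting bound.

\subsection{One-pass reward modeling}

Fix $\theta_1\in\Theta$ and let $\cH_1=\lambda I$. With step size $\eta$ and gradient $g_t=(\sigma(z_t^\top\theta_t)-y_t)z_t$, the estimator of \citet{li2025} is
\begin{equation}\label{eq:omd}
\begin{aligned}
 \Ht_t&=\cH_t+\eta\,\sd(z_t^\top\theta_t)\,z_tz_t^\top,\\
 \theta_{t+1}&=\argmin_{\theta\in\Theta}\Big\{\eta\, g_t^\top\theta+\tfrac12\norm{\theta-\theta_t}_{\Ht_t}^2\Big\}
 =\Proj_t\big(\theta_t-\eta\Ht_t^{-1}g_t\big),\\
 \cH_{t+1}&=\cH_t+\sd(z_t^\top\theta_{t+1})\,z_tz_t^\top,
\end{aligned}
\end{equation}
where $\Proj_t$ is the projection onto $\Theta$ in the norm $\norm{\cdot}_{\Ht_t}$. We assume throughout that the positive constants $\eta$ and $\lambda$ satisfy
\begin{equation}\label{eq:params}
 \eta\ge 1+BL,\qquad \lambda\ge 4\eta L^2\max\{2,BL\}.
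\end{equation}
This includes the \emph{original parameters} $\eta=\frac12\log2+BL+1$ and $\lambda=84\sqrt2\,\eta(dL^2+BL^3)$.

\subsection{Summing over the two labels}

Let $D_t=\norm{\theta_t-\theta^*}_{\cH_t}^2$. The usual OMD calculation (Lemma~\ref{lem:step}) bounds the increase of $D_t$ by a likelihood ratio:
\begin{equation}\label{eq:step}
 \exp\Big(\frac{D_{t+1}-D_t}{2\eta}\Big)\le\frac{p_t(y_t\mid\theta_{t+1})}{p_t(y_t\mid\theta^*)}.
\end{equation}
The conditional mean of this ratio can be computed exactly. For $y\in\{0,1\}$, let
\begin{equation}\label{eq:virtual}
 \theta_{t+1}^{y}=\Proj_t\Big(\theta_t-\eta\big(\sigma(z_t^\top\theta_t)-y\big)\Ht_t^{-1}z_t\Big)
\end{equation}
be the iterate that the label $y$ would produce. The matrix $\Ht_t$ does not depend on the label, so both points are $\cF_t$-measurable, and $\theta_{t+1}=\theta_{t+1}^{y_t}$. The label $y$ has conditional probability $p_t(y\mid\theta^*)$, which cancels the denominator:
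\begin{equation}\label{eq:mean}
 \E\bigg[\frac{p_t(y_t\mid\theta_{t+1})}{p_t(y_t\mid\theta^*)}\,\bigg|\,\cF_t\bigg]
 =p_t(0\mid\theta_{t+1}^0)+p_t(1\mid\theta_{t+1}^1)=:Z_t .
\end{equation}
Without look-ahead, this sum would be $1$. Here the two points are close, and Lemma~\ref{lem:sum} shows that, whichever label occurs,
\begin{equation}\label{eq:sum}
 Z_t\le\Big(\frac{\det\cH_{t+1}}{\det\cH_t}\Big)^{2\eta}.
\end{equation}
Together, \eqref{eq:step}, \eqref{eq:mean} and \eqref{eq:sum} imply that $\exp(D_t/(2\eta))/(\det\cH_t)^{2\eta}$ is a supermartingale. The second update appears only in the proof and is never computed by the algorithm.

\subsection{Theoretical guarantee}

Write $\gamma_t=d\log\big(1+tL^2/(d\lambda)\big)$, and for $\delta\in(0,1]$ define
\[
 \beta_t=\sqrt{4\lambda B^2+2\eta\log(1/\delta)+4\eta^2\gamma_{t-1}}\,.
\]

\begin{lemma}[Confidence bound]\label{lem:main}
Under Assumption~\ref{asm} and \eqref{eq:params}, with probability at least $1-\delta$, the following holds for all $t\ge1$ simultaneously:
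\[
 \norm{\theta_t-\theta^*}_{\cH_t}^2
 \le\lambda\norm{\theta_1-\theta^*}_2^2+2\eta\log\frac1\delta+4\eta^2\log\frac{\det\cH_t}{\det\cH_1}
 \le\beta_t^2 .
\]
For the original parameters, $\beta_t=\cO\big(\sqrt{d\log(t+1)+\log(1/\delta)}\big)$.
\end{lemma}

\noindent\textbf{Comparison with the original bound.} The squared radius at time $t+1$ in the proof of \citet[Appendix~B]{li2025} is at least
$4\lambda B^2+44\eta\log(1/\delta)+\frac{7\sqrt6}{3}\eta^2\gamma_t$.
This dominates $\beta_{t+1}^2$ term by term. Lemma~\ref{lem:main} therefore implies their result, including its dependence on $B$ and $L$.

\medskip
\noindent\textbf{Comparison with the mix-loss proof.} The proof of \citet{zhang2025} also uses an OMD inequality and Ville's inequality. Between them, it compares $\ell_t(\theta_{t+1})$ with the mix loss $-\log\E_{\theta\sim\mathcal N(\theta_t,c\cH_t^{-1})}e^{-\ell_t(\theta)}$. This comparison (see also \citealp{kim2026}) uses a second Gaussian centered at $\theta_{t+1}$, the relative entropy between the two Gaussians, a self-concordance bound on all of $\R^d$, and exponential and fourth Gaussian moments. The exponential moment requires $\lambda$ of order $d$. The comparison also leaves a term in $\norm{\theta_{t+1}-\theta_t}_{\cH_t}^2$, which is canceled by tuning $c$. In our proof, Lemma~\ref{lem:sum} replaces all of these steps, using non-expansiveness and the scalar mean value theorem.

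\section{Applications in Three Online RLHF Scenarios}\label{sec:apps}

We now recover the three theorems of \citet{li2025}. Each algorithm runs \eqref{eq:omd} for $T$ rounds, under Assumption~\ref{asm} and \eqref{eq:params}. An algorithm that needs a radius may use any nondecreasing sequence $\bt_t\ge\beta_t$, such as $\beta_t$ itself or the original radius. The $\Ot$ rates refer to the original parameters and to $\bt_t=\Ot(\sqrt d)$. As in the original algorithms, maximizers are taken to exist.

Let $\pi^*$ be an optimal policy and $\rho$ the distribution of test contexts. Define
\[
 \Phi_\pi=\E_{x\sim\rho}[\phi(x,\pi(x))],\qquad
 \subopt(\pi)=(\Phi_{\pi^*}-\Phi_\pi)^\top\theta^*.
\]

\subsection{Online RLHF with passive data collection}

Here the environment supplies the comparisons. From a policy class $\Pi$ containing $\pi^*$, the learner returns a maximizer $\pi_{T+1}$ of the pessimistic value
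\[
 \Jt(\pi)=\Phi_\pi^\top\theta_{T+1}-\bt_{T+1}\norm{\Phi_\pi}_{\cH_{T+1}^{-1}}.
\]

\begin{theorem}\label{thm:passive}
With probability at least $1-\delta$,
\[
 \subopt(\pi_{T+1})\le2\bt_{T+1}\norm{\Phi_{\pi^*}}_{\cH_{T+1}^{-1}}
 =\Ot\Big(\sqrt d\,\norm{\Phi_{\pi^*}}_{\cH_{T+1}^{-1}}\Big).
\]
\end{theorem}

\subsection{Online RLHF with active data collection}

Here the learner asks about the comparison of which it is least certain:
\begin{equation}\label{eq:query}
 (x_t,a_t,a_t')\in\argmax_{x,a,a'}\norm{\phi(x,a)-\phi(x,a')}_{\cH_t^{-1}}.
\end{equation}
It returns $\pi_{T+1}(x)\in\argmax_a\phi(x,a)^\top\bar\theta$, where $\bar\theta=\frac1{T+1}\sum_{t=1}^{T+1}\theta_t$.

\begin{theorem}\label{thm:active}
With probability at least $1-\delta$,
\[
 \subopt(\pi_{T+1})\le\beta_{T+1}\sqrt{\frac{2\kappa\gamma_{T+1}}{T+1}}=\Ot\big(d\sqrt{\kappa/T}\big).
\]
\end{theorem}

\subsection{Online RLHF with deployment-time adaptation}

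Here the environment supplies $x_t$, and the learner answers with one greedy and one optimistic action:
\begin{align}
 a_t&\in\argmax_a\ \phi(x_t,a)^\top\theta_t,\label{eq:first}\\
 a_t'&\in\argmax_a\Big\{\phi(x_t,a)^\top\theta_t+\bt_t\norm{\phi(x_t,a)-\phi(x_t,a_t)}_{\cH_t^{-1}}\Big\}.\label{eq:second}
\end{align}
Its regret is $\Reg_T=\sum_{t=1}^T\big[r(x_t,\pi^*(x_t))-\frac12r(x_t,a_t)-\frac12r(x_t,a_t')\big]$.

\begin{theorem}\label{thm:deploy}
With probability at least $1-\delta$,
\[
 \Reg_T\le\tfrac32\,\bt_T\sqrt{2\kappa T\gamma_T}=\Ot\big(d\sqrt{\kappa T}\big).
\]
\end{theorem}

\begin{remark}
\citet{li2025} state rule \eqref{eq:second} with the coefficient $\bt_t$, while their proof uses $2\bt_t$. Theorem~\ref{thm:deploy} covers both rules, since twice an admissible radius is again admissible.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The look-ahead in one-pass reward modeling costs a factor $Z_t$ per round in the expected likelihood ratio. Bounding this two-term sum directly gives a short proof of the confidence bound of \citet{li2025}, and with it their three RLHF guarantees, under a weaker condition on the regularization.

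Our argument uses the fact that the feedback is binary. It does not replace the mix-loss analysis for general exponential families, where $Z_t$ becomes a longer sum or an integral. Whether that normalizer has an equally short bound, for example for ranking feedback, is a natural next question.

\appendix

\section{Useful Lemmas}

Both lemmas are deterministic and hold for every sequence of labels.

\begin{lemma}\label{lem:step}
For every $t$, we have $D_{t+1}-D_t\le2\eta\big(\ell_t(\theta^*)-\ell_t(\theta_{t+1})\big)$. Equivalently, \eqref{eq:step} holds.
\end{lemma}

\begin{proof}
Write $\ell_t(\theta)=f(z_t^\top\theta)$, where $f'=\sigma-y_t$ and $f''=\sd$. Put
\[
 \Delta=\theta_{t+1}-\theta_t,\quad v=z_t^\top\theta_t,\quad u=z_t^\top\theta_{t+1},\quad u^*=z_t^\top\theta^*,\quad m=f'(v)+f''(v)(u-v).
\]
The objective in \eqref{eq:omd} has gradient $\eta mz_t+\cH_t\Delta$ at its minimizer $\theta_{t+1}$. Since $\theta^*\in\Theta$, first-order optimality gives $\eta m(u^*-u)+\Delta^\top\cH_t(\theta^*-\theta_{t+1})\ge0$. Expanding the squares,
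\begin{align*}
 D_{t+1}-D_t
 &=\sd(u)(u^*-u)^2-2\Delta^\top\cH_t(\theta^*-\theta_{t+1})-\norm{\Delta}_{\cH_t}^2\\
 &\le\sd(u)(u^*-u)^2+2\eta m(u^*-u)-\lambda\norm{\Delta}_2^2 .
\end{align*}
By Taylor's theorem and \eqref{eq:sigmoid}, $|m-f'(u)|\le(u-v)^2/8\le L^2\norm{\Delta}_2^2/2$. Also $|u^*-u|\le4BL$. Replacing $m$ by $f'(u)$ therefore costs at most $4\eta BL^3\norm{\Delta}_2^2\le\lambda\norm{\Delta}_2^2$, so
\begin{equation}\label{eq:quad}
 D_{t+1}-D_t\le\sd(u)(u^*-u)^2+2\eta f'(u)(u^*-u).
\end{equation}

It remains to compare this quadratic with the loss. Since $\sd$ is even and decreases on $[0,\infty)$, \eqref{eq:sigmoid} gives, for $\tau\in[0,1)$,
\[
 \sd\big((1-\tau)u+\tau u^*\big)\ge\sd\big(|u|+\tau|u^*|\big)\ge e^{-\tau|u^*|}\sd(u)\ge(1-\tau)^{|u^*|}\sd(u).
\]
Taylor's formula with integral remainder then yields
\begin{align*}
 f(u^*)-f(u)-f'(u)(u^*-u)
 &=(u^*-u)^2\int_0^1(1-\tau)\,\sd\big((1-\tau)u+\tau u^*\big)\,d\tau\\
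 &\ge\frac{\sd(u)(u^*-u)^2}{2+|u^*|}.
\end{align*}
As $2+|u^*|\le2+2BL\le2\eta$, the right side of \eqref{eq:quad} is at most $2\eta\big(f(u^*)-f(u)\big)$.
\end{proof}

For the next lemma, set $w_t=\sd(z_t^\top\theta_{t+1})\norm{z_t}_{\cH_t^{-1}}^2$. The determinant formula for a rank-one update gives $\det\cH_{t+1}/\det\cH_t=1+w_t$.

\begin{lemma}\label{lem:sum}
For every $t$ and either value of $y_t$, we have $Z_t\le(1+w_t)^{2\eta}$. That is, \eqref{eq:sum} holds.
\end{lemma}

\begin{proof}
Let $u^y=z_t^\top\theta_{t+1}^y$. The two points projected in \eqref{eq:virtual} differ by $\eta\Ht_t^{-1}z_t$. By Cauchy--Schwarz, non-expansiveness of $\Proj_t$ (Lemma~\ref{lem:proj}) and $\Ht_t\succeq\cH_t\succeq\lambda I$,
\[
 |u^1-u^0|\le\norm{z_t}_{\Ht_t^{-1}}\,\norm{\eta\Ht_t^{-1}z_t}_{\Ht_t}
 \le\eta\norm{z_t}_{\cH_t^{-1}}^2\le\frac{4\eta L^2}{\lambda}\le\frac12 .
\]
One of $u^0,u^1$ equals $z_t^\top\theta_{t+1}$. By \eqref{eq:sigmoid} and $e^{1/2}<2$, we thus have $\sd\le2\sd(z_t^\top\theta_{t+1})$ on the interval between them. The mean value theorem and Bernoulli's inequality give
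\[
 Z_t=1+\sigma(u^1)-\sigma(u^0)\le1+2\eta w_t\le(1+w_t)^{2\eta}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}

\begin{proof}
Let $M_t=\exp\big(D_t/(2\eta)\big)/(\det\cH_t)^{2\eta}$. Each $M_t$ is positive, bounded and $\cF_t$-measurable, and $M_1$ is a constant. Lemmas~\ref{lem:step} and~\ref{lem:sum} give
\[
 \frac{M_{t+1}}{M_t}\le\frac1{Z_t}\cdot\frac{p_t(y_t\mid\theta_{t+1})}{p_t(y_t\mid\theta^*)}.
\]
Since $Z_t$ is positive and $\cF_t$-measurable, \eqref{eq:mean} shows that the right side has conditional mean $1$. Hence $(M_t)$ is a supermartingale. By Ville's inequality (Lemma~\ref{lem:ville}), with probability at least $1-\delta$ we have $M_t\le M_1/\delta$ for all $t$. Taking logarithms,
\[
 D_t\le D_1+2\eta\log\frac1\delta+4\eta^2\log\frac{\det\cH_t}{\det\cH_1}.
\]
Here $D_1=\lambda\norm{\theta_1-\theta^*}_2^2\le4\lambda B^2$. Each round adds at most $\frac14(2L)^2=L^2$ to the trace of $\cH_t$, so the AM--GM inequality for the eigenvalues gives, for every sequence of labels,
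\begin{equation}\label{eq:logdet}
 \log\frac{\det\cH_t}{\det\cH_1}\le d\log\Big(1+\frac{(t-1)L^2}{d\lambda}\Big)=\gamma_{t-1}.
\end{equation}
This proves both inequalities. The stated order of $\beta_t$ follows by substituting the original parameters.
\end{proof}

The next three proofs take place on the event of Lemma~\ref{lem:main}. On that event, Cauchy--Schwarz gives
\begin{equation}\label{eq:width}
 |v^\top(\theta_t-\theta^*)|\le\beta_t\norm{v}_{\cH_t^{-1}}\le\bt_t\norm{v}_{\cH_t^{-1}}
 \qquad\text{for all }v\in\R^d\text{ and }t\ge1.
\end{equation}

\section{Proof of Theorem~\ref{thm:passive}}

\begin{proof}
Let $J(\pi)=\Phi_\pi^\top\theta^*$. By \eqref{eq:width}, every policy satisfies $0\le J(\pi)-\Jt(\pi)\le2\bt_{T+1}\norm{\Phi_\pi}_{\cH_{T+1}^{-1}}$. Therefore
\[
 J(\pi_{T+1})\ge\Jt(\pi_{T+1})\ge\Jt(\pi^*)\ge J(\pi^*)-2\bt_{T+1}\norm{\Phi_{\pi^*}}_{\cH_{T+1}^{-1}}.\qedhere
\]
\end{proof}

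\section{Proof of Theorem~\ref{thm:active}}

\begin{proof}
For the analysis, extend the run by one round using \eqref{eq:query}. This defines $z_{T+1}$ and leaves $\theta_1,\dots,\theta_{T+1}$ unchanged. Fix $x$ and put $v=\phi(x,\pi^*(x))-\phi(x,\pi_{T+1}(x))$. The choice of $\pi_{T+1}$ gives $v^\top\bar\theta\le0$, and \eqref{eq:query} gives $\norm{v}_{\cH_t^{-1}}\le\norm{z_t}_{\cH_t^{-1}}$. By \eqref{eq:width} and Lemma~\ref{lem:potential},
\[
 v^\top\theta^*\le\frac1{T+1}\sum_{t=1}^{T+1}v^\top(\theta^*-\theta_t)
 \le\frac{\beta_{T+1}}{T+1}\sum_{t=1}^{T+1}\norm{z_t}_{\cH_t^{-1}}
 \le\beta_{T+1}\sqrt{\frac{2\kappa\gamma_{T+1}}{T+1}}.
\]
Averaging over $x\sim\rho$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:deploy}}

\begin{proof}
Put $v_t=\phi(x_t,\pi^*(x_t))-\phi(x_t,a_t)$. The regret of round $t$ is $v_t^\top\theta^*+\frac12z_t^\top\theta^*$. Apply \eqref{eq:width}, and then compare $\pi^*(x_t)$ with $a_t'$ in \eqref{eq:second}:
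\[
 v_t^\top\theta^*\le v_t^\top\theta_t+\bt_t\norm{v_t}_{\cH_t^{-1}}\le-z_t^\top\theta_t+\bt_t\norm{z_t}_{\cH_t^{-1}}.
\]
Also $z_t^\top\theta^*\le z_t^\top\theta_t+\bt_t\norm{z_t}_{\cH_t^{-1}}$ by \eqref{eq:width}, and $z_t^\top\theta_t\ge0$ by \eqref{eq:first}. Hence
\[
 v_t^\top\theta^*+\tfrac12z_t^\top\theta^*
 \le-\tfrac12z_t^\top\theta_t+\tfrac32\bt_t\norm{z_t}_{\cH_t^{-1}}
 \le\tfrac32\bt_T\norm{z_t}_{\cH_t^{-1}}.
\]
Sum over $t\le T$ and apply Lemma~\ref{lem:potential}.
\end{proof}

\section{Supporting Lemmas}

These three facts are standard. We include their proofs so that no step relies on an outside lemma.

\begin{lemma}[Non-expansiveness]\label{lem:proj}
Let $A$ be positive definite and let $P$ be the projection onto $\Theta$ in $\norm{\cdot}_A$. Then $\norm{P(v)-P(v')}_A\le\norm{v-v'}_A$ for all $v,v'\in\R^d$.
\end{lemma}

\begin{proof}
Optimality gives $(v-P(v))^\top A\,(P(v')-P(v))\le0$, and likewise with $v$ and $v'$ exchanged. Adding the two gives $\norm{P(v)-P(v')}_A^2\le(v-v')^\top A\,(P(v)-P(v'))$. Now apply Cauchy--Schwarz.
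\end{proof}

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
If $(M_t)_{t\ge1}$ is a nonnegative supermartingale and $M_1>0$ is constant, then $\Pr[\exists t:M_t>M_1/\delta]\le\delta$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $M_t>M_1/\delta$. Optional stopping gives $M_1\ge\E M_{\min\{\tau,n\}}\ge(M_1/\delta)\Pr[\tau\le n]$. Let $n\to\infty$.
\end{proof}

\begin{lemma}[Elliptical potential; cf.\ \citealp{abbasi2011}]\label{lem:potential}
For every $n$ and every sequence of labels, $\sum_{t=1}^n\norm{z_t}_{\cH_t^{-1}}\le\sqrt{2\kappa n\gamma_n}$.
\end{lemma}

\begin{proof}
We have $\theta_{t+1}\in\Theta$ and $w_t\le L^2/\lambda\le1$, so $\norm{z_t}_{\cH_t^{-1}}^2\le\kappa w_t\le2\kappa\log(1+w_t)$. The logarithms sum to $\log(\det\cH_{n+1}/\det\cH_1)$, which is at most $\gamma_n$ by \eqref{eq:logdet}. Now apply Cauchy--Schwarz.
\end{proof}

\end{document}
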